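\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\argmin}{\mathop{\arg\min}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}

\title{Lower Bounds for Estimating the Generalization Gap of $\ell_0$-ERM\\ in Sparse Gaussian Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a well-specified model with $k$ active features out of $p$, the generalization gap of $\ell_0$-constrained empirical risk minimization ($\ell_0$-ERM) on $n$ samples is known to be of order at most $K/n+1/\sqrt n$, where $K=k\log p$. For the Lasso, the sparsity-dependent term can be removed by adding a data-dependent correction to the training risk. We ask how far any such correction can go for $\ell_0$-ERM.

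We consider linear regression with Gaussian noise of known variance $\sigma^2$ and a worst-case design, either fixed or Gaussian with known covariance. For $p\ge Ck^3$ and $n\ge CK$ we prove three results: 1) every estimator of the risk of $\ell_0$-ERM makes an error of order $\sigma^2K/n$ with probability at least of order $\log K/\sqrt K$; 2) when $K\gg\sqrt{n\log n}$, this probability is minimax optimal up to constants; and 3) for fixed designs with $\log p\le k^2$, an error of order $\sigma^2(K\log K)^{2/3}/n$ occurs with constant probability, which rules out $\sqrt n$-consistent risk estimation once $K\ge n^{3/4}$.
\end{abstract}

\section{Introduction}

We study the sparse linear model
\[
y=X\bar w+\varepsilon,\qquad X\in\R^{n\times p},\quad \|\bar w\|_0\le k,\quad \varepsilon\sim\mathcal N(0,\sigma^2I_n),
\]
and the $\ell_0$-ERM, or best subset, estimator computed from the sample $S=(X,y)$:
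\begin{equation}\label{eq:erm}
w_{S,k}\in\argmin_{w\in\mathcal W,\ \|w\|_0\le k}F_S(w),\qquad F_S(w):=\frac1{2n}\|y-Xw\|^2 .
\end{equation}
The domain is $\mathcal W=\R^p$ unless stated otherwise. Write $F$ for the population risk and $\Delta_{S,k}=F(w_{S,k})-F_S(w_{S,k})$ for the generalization gap. Throughout,
\[
K:=k\log p,\qquad \delta_*:=\frac{\log K}{\sqrt K}.
\]

Yuan and Li~\cite{YL20} asked how closely the training risk of $\ell_0$-ERM tracks its population risk. For well-specified, or \emph{white-box}, models with bounded smooth losses and restricted strong convexity, they bounded the gap at the rate $K/n+1/\sqrt n$. In the Gaussian model above this bound needs no curvature condition (see Lemma~\ref{lem:baseline}). If $n\ge6K$ and $4e^{-K}\le\delta\le1/2$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:gap}
|\Delta_{S,k}|\le C\sigma^2\left(\frac Kn+\sqrt{\frac{\log(1/\delta)}n}\right).
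\end{equation}
They also obtained bounds free of the sparsity level, at the price of a strong-signal condition.

Without such a condition the term $K/n$ reflects real overfitting. This does not settle how well the risk can be known, because overfitting can often be measured and subtracted. Cross-validation, the bootstrap and Stein's unbiased risk estimate (SURE) are all designed to do so. For the Lasso with a fixed design, SURE is accurate to order $1/\sqrt n$ at every sparsity level~\cite{BZ21}. We therefore ask whether \emph{any} statistic $\hat F$ of the sample can replace $F_S(w_{S,k})$ in~\eqref{eq:gap} and reduce the term $K/n$. The answer depends on the required confidence, and it changes at failure probabilities of order $\delta_*$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Result & Design & Risk estimator & $\PP\big(|\hat F-F(w_{S,k})|\ge\epsilon\sigma^2K/n\big)$\\
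\hline
Theorem~\ref{thm:lower} & fixed or Gaussian & every & $\ge c\,\delta_*$\\
\hline
Theorem~\ref{thm:product} & fixed & every & $\ge c\min\{1,\epsilon^{-3/2}\delta_*\}$\\
\hline\hline
Corollary~\ref{cor:sharp} & fixed or Gaussian & some & $\le C\epsilon^{-4}\delta_*$\\
\hline
\end{tabular}
\caption{Worst-case failure probabilities for $0<\epsilon\le c$, $p\ge Ck^3$ and $n\ge CK$. The second row also assumes $\log p\le k^2$, and the third assumes $K\ge C\epsilon^{-1}\sqrt{n\log n}$.}\label{tab:results}
\end{table}

\textbf{Our results:} Table~\ref{tab:results} lists the bounds and their conditions. In all of them the noise level and the design, or its distribution, are known to the risk estimator.
\begin{itemize}
\item \emph{A barrier at high confidence.} There are designs on which every estimator misses $F(w_{S,k})$ by order $\sigma^2K/n$ with probability at least $c\delta_*$. At smaller failure probabilities, the first term of~\eqref{eq:gap} can be improved by at most a constant factor, whatever correction is used.
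\item \emph{A barrier at constant confidence.} For fixed designs, an error of order $\sigma^2(K\log K)^{2/3}/n$ occurs with constant probability. When $K\asymp n$ this exceeds $\sigma^2n^{-1/3}$, so the risk of $\ell_0$-ERM is polynomially harder to estimate than that of the Lasso.
\item \emph{Tightness of the first barrier.} For $K\gg\sqrt{n\log n}$, error $o(\sigma^2K/n)$ is attainable on every design once the failure probability is allowed to be much larger than $\delta_*$. The logarithm in $\delta_*$ is thus part of the answer. For $K\asymp n$ and fixed $s>4$, we also find that the minimax $L^s$ error has exact order $\sigma^2(\log n/\sqrt n)^{1/s}$.
\end{itemize}

\textbf{Paper organization:} Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:upper} gives the upper bound, which also covers Iterative Hard Thresholding (IHT), and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

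\section{Related Work}\label{sec:related}

\textbf{Generalization of sparse estimators.} The bounds in~\cite{YL20}, and their extension for IHT in~\cite{YL22}, are functions of the problem parameters and involve no data-dependent correction. The minimax theory of sparse regression~\cite{RWY11} describes how small the excess risk can be made. Neither determines how accurately the risk of a fitted model can be estimated.

\textbf{Risk and loss estimation.} Bellec and Zhang~\cite{BZ21} computed the mean squared error of SURE~\cite{Stein81}, and Bellec and Tan~\cite{BT24} gave $\sqrt n$-consistent risk estimates for a class of iterative algorithms. Such results use regularity of the fitted model as a function of the data, whereas subset selection is discontinuous and unstable~\cite{Breiman96}. Tian~\cite{Tian20} estimated the \emph{expected} prediction error after model search, under conditions that include $k^2\log p=\mathcal O(\sqrt n)$. Our target is the realized risk, and our main interest is in $K\gg\sqrt n$.

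The closest lower bounds are due to Cai and Guo~\cite{CG18}. For identity covariance and known $\sigma$, they showed that estimating the squared loss of a rate-optimal estimator costs at least order $\sigma^2\min\{K/n,1/\sqrt n\}$. They attained this rate for a Lasso fitted on part of the sample. Their larger bound for unknown $\sigma$ and covariance concerns the loss alone, rather than the risk, which includes the noise variance. To our knowledge, no lower bound beyond the order $1/\sqrt n$ was previously known for the risk of best subset selection.

\textbf{Limits of data-dependent bounds.} Gastpar, Nachum, Shafer and Weinberger~\cite{GNSW24a,GNSW24b} related tight generalization bounds to estimability of the risk, and proved impossibility results for realizable binary classification. We adopt their viewpoint. Limits specific to cross-validation are studied in~\cite{NUW26}. Inference on the best of several noisy candidates is a related problem; see~\cite{ZF24}.

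\textbf{Tools from coding and information theory.} Our hard designs contain a sparse superposition code~\cite{JB12} operated at capacity. Recovery there is all-or-nothing, as in~\cite{RXZ19,NZ20}. The estimate~\eqref{eq:nulltail} that produces the logarithm in $\delta_*$ is the change-of-measure bound of Polyanskiy, Poor and Verd\'u~\cite{PPV10}. The upper bound combines sample amplification by shuffling~\cite{AGHSV24} with a principle familiar from stochastic localization~\cite{EM22}: a posterior with a direction of large variance gains much from further observations.

\section{Lower Bounds for $\ell_0$-ERM}\label{sec:lower}

\subsection{Preliminaries}

We treat two kinds of design. In a \emph{Gaussian design}, the rows of $X$ are i.i.d.\ $\mathcal N(0,\Sigma)$ with $\Sigma\succeq0$, independent of $\varepsilon$, and $F$ is the expected loss on a new sample. In a \emph{fixed design}, $X$ is deterministic, $\Sigma:=X^\top X/n$, and $F$ is the expectation of $F_S$ over a new response vector. In both cases
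\[
F(w)=\tfrac12\big(\sigma^2+\|w-\bar w\|_\Sigma^2\big),\qquad \|w\|_\Sigma^2:=w^\top\Sigma w .
\]
Ties in~\eqref{eq:erm} are resolved by any measurable rule. The letters $c$ and $C$ denote positive universal constants whose values may change between occurrences. We do not optimize them.

\begin{definition}[Minimax failure probability]
A risk estimator $\hat F$ is any measurable, possibly randomized, function of $S$. It may depend on $\Sigma$, $\sigma$, $k$ and $\mathcal W$. For either kind of design and $\epsilon>0$, let
\[
\mathcal P(\epsilon):=\sup_{\mathrm{design}}\ \inf_{\hat F}\ \sup_{\|\bar w\|_0\le k}\PP\left(|\hat F-F(w_{S,k})|\ge\epsilon\,\frac{\sigma^2K}n\right).
\]
\end{definition}
Since $F_S(w_{S,k})$ is observed, estimating $F(w_{S,k})$ is equivalent to estimating the gap $\Delta_{S,k}$.

\begin{assumption}\label{ass:size}
For a sufficiently large universal constant $C$, we have $p\ge Ck^3$ and $n\ge CK$.
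\end{assumption}

\subsection{Main results}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:size}, for both Gaussian and fixed designs and all $0<\epsilon\le c$,
\[
\mathcal P(\epsilon)\ge c\,\frac{\log K}{\sqrt K}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
We split the features into $k$ highly correlated groups, which forces $\ell_0$-ERM to select one feature per group. It then acts as the maximum likelihood decoder of a random code, and we set the signal strength at the decoding threshold. The log-likelihood of the true support fluctuates on the scale $\sqrt K$. There is a window of width of order $\log K$ in which the true support beats each competitor, while the competitors together keep a constant share of the posterior. In this window the data do not reveal whether the selected model is correct or badly wrong. The full proof is in Appendices~\ref{app:code} and~\ref{app:lower}.
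\end{proof}

\begin{remark}
Suppose $\delta<c\delta_*$ and $K\ge\sqrt{n\log(1/\delta)}$. By~\eqref{eq:gap} and Theorem~\ref{thm:lower}, the uncorrected training risk is then a minimax rate-optimal estimator of $F(w_{S,k})$ at confidence $1-\delta$. The obstruction comes from fitting on the whole sample. If $\ell_0$-ERM is fitted on one half, the other half estimates its risk to within $C\sigma^2\sqrt{\log(1/\delta)/n}$.
\end{remark}

The designs used for Theorem~\ref{thm:lower} are badly conditioned. The framework of~\cite{YL20} allows a bounded domain $\mathcal W$, and with this freedom the barrier persists under restricted strong convexity. The proof is in Appendix~\ref{app:conditioned}.

\begin{proposition}\label{prop:conditioned}
Under Assumption~\ref{ass:size}, for either kind of design there are a design and a convex polytope $\mathcal W$ with the following properties.
\begin{itemize}
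\item[(a)] For some $\mu>0$, every $2k$-sparse $w$ satisfies $\mu\|w\|^2\le\|w\|_\Sigma^2\le C\mu\|w\|^2$.
\item[(b)] For every $\hat F$ there is a $k$-sparse $\bar w\in\mathcal W$ such that $|\hat F-F(w_{S,k})|\ge c\sigma^2K/n$ with probability at least $c\delta_*$.
\end{itemize}
\end{proposition}

With a fixed design, several smaller codes can be placed in orthogonal subspaces. This makes the unavoidable error smaller but more likely.

\begin{theorem}\label{thm:product}
Suppose that Assumption~\ref{ass:size} holds and $\log p\le k^2$. Then for fixed designs and all $0<\epsilon\le c$,
\[
\mathcal P(\epsilon)\ge c\min\left\{1,\ \epsilon^{-3/2}\,\frac{\log K}{\sqrt K}\right\}.
\]
In particular, there is a fixed design on which every $\hat F$ satisfies
\[
\sup_{\|\bar w\|_0\le k}\PP\left(|\hat F-F(w_{S,k})|\ge c\,\frac{\sigma^2(K\log K)^{2/3}}n\right)\ge c .
\]
\end{theorem}
The proof is in Appendix~\ref{app:product}.

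\subsection{Comparison to convex regularization}

For a fixed design, the fitted values of least squares with any convex penalty are a $1$-Lipschitz function of $y$. The second-order Stein formula~\cite{BZ21} then shows that SURE estimates the realized risk with root mean squared error $\mathcal O(\sigma^2/\sqrt n)$, provided the expected training risk is $\mathcal O(\sigma^2)$. This applies to the Lasso and to $\ell_2$-regularized ERM, however badly the design is conditioned. For $\ell_0$-ERM, the error in Theorem~\ref{thm:product} is of larger order than $\sigma^2/\sqrt n$ as soon as $K\ge n^{3/4}$. The separation is information-theoretic, since $\hat F$ may use unlimited computation.

\section{Upper Bounds for $\ell_0$-ERM and IHT}\label{sec:upper}

We now show that the probability in Theorem~\ref{thm:lower} has the right order. The argument uses no property of the learning algorithm, so we state it in general.

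\begin{theorem}\label{thm:upper}
Consider any Gaussian or fixed design, and suppose $C\le K\le n/C$. Let $w_S\in\R^p$ be any measurable function of $S$, and let $\delta_*\le\delta\le1/2$. There is a risk estimator $\hat F$ such that, for every $k$-sparse $\bar w$, with probability at least $1-\delta$,
\[
|\hat F-F(w_S)|\le C\sigma\sqrt{\frac Kn}\left(\|w_S-\bar w\|_\Sigma+\sigma\sqrt{\frac Kn}\right)\left(\frac{\delta_*}\delta\right)^{1/4}+C\sigma^2\sqrt{\frac{\log(1/\delta)}n}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
After centering at a pilot estimate, the task is to estimate the parameter along one data-dependent direction. If a posterior were spread out in that direction, a few new samples would noticeably reduce the Bayes risk of estimating the whole parameter. But a few new samples can be simulated from the old ones with small total variation error, so they cannot help much. A minimax argument then removes the prior. See Appendix~\ref{app:upper}.
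\end{proof}

\begin{corollary}\label{cor:sharp}
Under Assumption~\ref{ass:size}, the following hold for either kind of design.
\begin{itemize}
\item[(a)] If $0<\epsilon\le c$ and $K\ge C\epsilon^{-1}\sqrt{n\log n}$, then $c\,\delta_*\le\mathcal P(\epsilon)\le C\epsilon^{-4}\delta_*$.
\item[(b)] If $s>4$ and $K\ge16s$, then, with $C_s$ depending only on $s$,
\[
c\,\frac{\sigma^2K}n\,\delta_*^{1/s}\le\sup_{\mathrm{design}}\inf_{\hat F}\sup_{\|\bar w\|_0\le k}\big(\E|\hat F-F(w_{S,k})|^s\big)^{1/s}\le C_s\sigma^2\left(\frac Kn\,\delta_*^{1/s}+\frac1{\sqrt n}\right).
\]
\end{itemize}
\end{corollary}

\begin{remark}
Theorem~\ref{thm:upper} applies to every IHT iterate, without the IHT-stability condition of~\cite{YL20}. Its estimator needs $\Sigma$ and $\sigma$ and is not computationally efficient. Its role here is to establish tightness. We do not claim a lower bound for IHT.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

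We have studied how far data-dependent corrections can improve the white-box generalization gap bound for $\ell_0$-ERM in Gaussian regression. For worst-case designs with $p\ge Ck^3$ and $\sqrt{n\log n}\ll K\le n/C$, reducing the term $K/n$ by a large constant factor is possible exactly when the failure probability is at least of order $\log K/\sqrt K$. For fixed designs with $\log p\le k^2$ and $K\ge n^{3/4}$, the sparsity-invariant rate $1/\sqrt n$ is unattainable even at constant confidence.

Two questions remain open. The first is the exact rate at constant confidence. For fixed designs with $K\asymp n$ under the conditions above, our results place it between $n^{-1/3}$ and $n^{-1/8}$, up to logarithms. The second is whether the barrier persists when the design is well conditioned and the domain is all of $\R^p$.

\appendix

\section{Some Auxiliary Lemmas}

By rescaling, we take $\sigma=1$ in all the appendices. The three lemmas below are standard, and we prove them in Appendix~\ref{app:aux}.

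\begin{lemma}\label{lem:baseline}
Let $p\ge3$, $n\ge6K$ and $t\ge1$. For either kind of design, with probability at least $1-2(et)^{-K}$,
\[
\|w_{S,k}-\bar w\|_\Sigma\le Ct^2\sqrt{K/n}\qquad\text{and}\qquad0\le F_S(\bar w)-F_S(w_{S,k})\le Ct^2K/n .
\]
\end{lemma}
Taking $t=1$ and applying Bernstein's inequality to $F_S(\bar w)=\|\varepsilon\|^2/(2n)$ gives~\eqref{eq:gap}.

\begin{lemma}[L\'evy's inequality]\label{lem:levy}
If $D_1,\dots,D_r$ are independent and symmetric, then $\PP(|\sum_jD_j|\ge\gamma)\ge\frac12\PP(\max_j|D_j|\ge\gamma)$ for every $\gamma>0$.
\end{lemma}

\begin{lemma}[Shuffling, cf.~\cite{AGHSV24}]\label{lem:shuffle}
Suppose $\chi^2(P_0\|P)\le2R^2$. Take $n$ draws from $P$ and $m$ draws from $P_0$, all independent, and put them in uniformly random order. The resulting law is within total variation distance $Rm/\sqrt n$ of $P^{\otimes(n+m)}$.
\end{lemma}

We also use the Chernoff bound $\PP(\chi_d^2\le\tau d)\le(e\tau)^{d/2}$ for $0<\tau<1$.

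\section{Proofs of the Lower Bounds}

\subsection{A random code at its threshold}\label{app:code}

Let $q\ge\max\{k^2,C\}$ be an integer, and set
\[
K_0=k\log q,\qquad N=q^k=e^{K_0},\qquad d=\lfloor K_0/20\rfloor .
\]
Let $G\in\R^{d\times kq}$ have independent standard Gaussian columns $g_{i,j}$, indexed by $i\in[k]$ and $j\in[q]$. To each word $a\in[q]^k$ associate the vector
\[
\phi_a=k^{-1/2}\sum_{i=1}^kg_{i,a_i}\sim\mathcal N(0,I_d).
\]
Call a deterministic matrix $H$ with $d$ columns \emph{critical} if
\begin{equation}\label{eq:critical}
H^\top H\succeq I_d\qquad\text{and}\qquad\left|\tfrac12\log\det(I_d+H^\top H)-K_0\right|\le\sqrt d .
\end{equation}
Draw $a^*$ uniformly, and let $v$ equal $H\phi_{a^*}$ plus independent standard Gaussian noise. Let $\hat a$ minimize $\|v-H\phi_a\|$; it is almost surely unique. Finally, let $a^\circ$ be a conditionally independent draw from the posterior of $a^*$ given $(G,v)$.

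\begin{lemma}\label{lem:code}
There is a universal $\tau>0$ such that, for every critical $H$,
\[
\PP\left(\hat a=a^*\ \text{ and }\ \|\phi_{a^\circ}-\phi_{a^*}\|^2\ge\tau d\right)\ge c\,\frac{\log K_0}{\sqrt{K_0}} .
\]
\end{lemma}

\begin{proof}
Let $\rho_1,\dots,\rho_d\ge1$ be the eigenvalues of $H^\top H$, and put $\lambda_i=\rho_i/(1+\rho_i)\in[\frac12,1)$. After rotating and discarding coordinates that contain only noise, we may assume $H=\mathrm{diag}(\sqrt{\rho_i})$. Let $f$ be the marginal density of $v$, let $\varphi$ be the standard Gaussian density, and define
\[
L_a=\frac{\varphi(v-H\phi_a)}{f(v)},\qquad W=\frac1N\sum_aL_a .
\]
The posterior is proportional to $L_a$, and $\hat a$ maximizes $L_a$. Let $\QQ$ be the law under which $G$ and $v$ keep their marginals but are independent. Given $a^*=a$, the law of $(G,v)$ has density $L_a$ with respect to $\QQ$.

By symmetry we fix $a^*$. We write $\PP$ for the resulting law and $L_*=L_{a^*}$. Call a word \emph{near}, \emph{intermediate} or \emph{disjoint} if its Hamming distance $h$ from $a^*$ satisfies $0<h<k/2$, $k/2\le h<k$ or $h=k$, respectively. Accordingly,
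\[
W=L_*/N+W_{\rm near}+W_{\rm int}+W_{\rm dis}.
\]

\emph{Step 1: the likelihood of the true word.} The variables $\zeta_i=v_i/\sqrt{1+\rho_i}$ are i.i.d.\ standard Gaussian. Call $v$ \emph{typical} if
\[
\sum_i|\zeta_i|^3\le8d\qquad\text{and}\qquad\Big|\sum_i\lambda_i(\zeta_i^2-1)\Big|\le4\sqrt d .
\]
By the Markov and Chebyshev inequalities, this has probability at least $1/2$.

Given $v$, the coordinates of $\phi_{a^*}$ are $\sqrt{\lambda_i}\,\zeta_i+\sqrt{1-\lambda_i}\,z_i$, with $z_i$ i.i.d.\ standard Gaussian. Since $L_*$ is the ratio of this conditional density to the prior density,
\[
\log L_*=\frac12\sum_i\log(1+\rho_i)+\sum_i\left[\frac{\lambda_i}2(\zeta_i^2-z_i^2)+\sqrt{\lambda_i(1-\lambda_i)}\,\zeta_iz_i\right].
\]
Given $v$, the bracketed terms are independent. Their variances lie in $[1/8,1+\zeta_i^2]$, and their third absolute central moments are at most $C(1+|\zeta_i|^3)$. For typical $v$, the conditional mean of $\log L_*$ is thus within $3\sqrt d$ of $K_0$, and its variance lies in $[d/8,Cd]$. By the Berry--Esseen theorem, its distribution function is uniformly within $C/\sqrt d$ of the Gaussian one with the same mean and variance.

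Put $x=K_0^{-1/10}$. Since $K_0$ is large, we obtain for typical $v$
\begin{equation}\label{eq:window}
\PP(L_*\le N\mid v)\ge c,\qquad\PP(xN\le L_*\le N\mid v)\ge\frac{c\log(1/x)-C}{\sqrt d}\ge c\,\frac{\log K_0}{\sqrt{K_0}} .
\end{equation}
Also, $\log L_*$ falls in any given unit interval with conditional probability at most $C/\sqrt d$. Summing over the intervals $[\log t+j,\log t+j+1)$, $j\ge0$, gives, for every word $a$, every $t>0$ and typical $v$,
\begin{equation}\label{eq:nulltail}
\QQ(L_a\ge t\mid v)=\E_\PP\big[L_*^{-1}\mathbf 1\{L_*\ge t\}\mid v\big]\le\frac C{t\sqrt d}.
\end{equation}

\emph{Step 2: near words.} At distance $h$ we have $\phi_a-\phi_{a^*}\sim\mathcal N(0,(2h/k)I_d)$. Integrating first over the noise gives
\[
\E_\PP\sqrt{L_a/L_*}=\E\exp\left(-\tfrac18\|H(\phi_a-\phi_{a^*})\|^2\right)=\prod_i\left(1+\frac{\rho_ih}{2k}\right)^{-1/2}.
\]
For $h\le k/2$, concavity yields
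\[
\log\left(1+\frac{\rho_ih}{2k}\right)\ge\frac{2h}k\log\left(1+\frac{\rho_i}4\right)\ge\frac{2h}k\big(\log(1+\rho_i)-\log4\big).
\]
By~\eqref{eq:critical}, the product is at most $\exp(-\frac hk(2K_0-2\sqrt d-d\log4))\le q^{-1.9h}$. There are at most $(kq)^h\le q^{1.5h}$ words at distance $h$. Subadditivity of the square root and Markov's inequality give
\begin{equation}\label{eq:near}
\PP(W_{\rm near}\ge L_*/N)\le\sum_{h\ge1}q^{-0.4h}\le2q^{-0.4}.
\end{equation}

\emph{Step 3: the other words.} Suppose $a$ agrees with $a^*$ in exactly $j\le k/2$ positions, and let $\psi$ be the contribution of those positions to $\phi_a$. Under $\QQ$, the variables $L_a$ and $L_*$ are conditionally independent given $(v,\psi)$, each with mean $f(v\mid\psi)/f(v)$. The squared correlation of $\psi_i$ and $v_i$ under $\PP$ is $\lambda_ij/k$. For a Gaussian pair with correlation $r$, the density relative to the product of the marginals has second moment $1/(1-r^2)$ under that product. Therefore
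\[
\E_\PP L_a=\E_\QQ[L_*L_a]=\prod_i(1-\lambda_ij/k)^{-1}\le4^{jd/k}\le q^{0.07j}.
\]
There are at most $k^jq^{k-j}$ such words, and $k\le\sqrt q$. Hence
\begin{equation}\label{eq:far}
\E_\PP W_{\rm int}\le2q^{-0.4},\qquad\E_\PP W_{\rm dis}\le1 .
\end{equation}

\emph{Step 4: the disjoint words are heavy together but light individually.} Let $\mathcal B_a$ be the event that $v$ is typical, that $L_a\le N$, and that the words at distance in $(0,k/2)$ from $a$ have total likelihood ratio below $L_a$. Set $\widetilde W=N^{-1}\sum_aL_a\mathbf 1_{\mathcal B_a}\le W$. By symmetry, \eqref{eq:window}, \eqref{eq:near} and~\eqref{eq:far},
\[
\E_\QQ\widetilde W=\PP(\mathcal B_{a^*})\ge c,\qquad\E_\QQ\widetilde W^2\le\E_\QQ[\widetilde WW]=\E_\PP[W\mathbf 1_{\mathcal B_{a^*}}]\le4 .
\]
The Paley--Zygmund inequality gives a universal $c_1>0$ with $\QQ(v\text{ typical},\ W\ge2c_1)\ge c$. Moreover, $\E_\QQ(W-W_{\rm dis})=1-(1-1/q)^k\le q^{-1/2}$, and~\eqref{eq:nulltail} gives
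\[
\QQ\left(v\text{ typical},\ \max_aL_a\ge xN\right)\le\frac C{x\sqrt d}\le CK_0^{-0.4}.
\]
For large $q$, it follows that $\QQ(\mathcal D)\ge c$, where
\[
\mathcal D=\left\{v\text{ typical},\ \ W_{\rm dis}\ge c_1,\ \ \max_{a\text{ disjoint}}L_a<xN\right\}.
\]

\emph{Step 5: conclusion.} The event $\mathcal D$ depends only on $v$ and the columns not used by $a^*$. Under $\PP$, these columns are independent of $(\phi_{a^*},v)$. Thus $\PP(\mathcal D)=\QQ(\mathcal D)$, and~\eqref{eq:window} gives
\begin{equation}\label{eq:main-event}
\PP(\mathcal D,\ xN\le L_*\le N)\ge c\log K_0/\sqrt{K_0}.
\end{equation}
For disjoint $a$, the variable $\|\phi_a-\phi_{a^*}\|^2$ is distributed as $2\chi^2_d$. Choose a universal $\tau$ with $(e\tau)^{d/2}\le e^{-2K_0}$. Remove from the event in~\eqref{eq:main-event} the outcomes on which $W_{\rm near}\ge L_*/N$, or $W_{\rm int}\ge x$, or some disjoint word has $\|\phi_a-\phi_{a^*}\|^2<\tau d$. The removed probability is at most
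\[
2q^{-0.4}+2q^{-0.4}K_0^{0.1}+e^{-K_0}.
\]
Since $K_0\le\sqrt q\log q$, this is $o(K_0^{-1/2})$ as $q\to\infty$, uniformly in $k\le\sqrt q$.

On the remaining event, every competitor has $L_a<L_*$, so $\hat a=a^*$. The posterior mass of the disjoint words is at least $W_{\rm dis}/(3+W_{\rm dis})\ge c_1/(3+c_1)$, and all of them are at squared distance at least $\tau d$ from $\phi_{a^*}$. This proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{Step 1: the design and the prior.} Take $q=\lfloor p/k\rfloor$. Assumption~\ref{ass:size} makes Lemma~\ref{lem:code} applicable and gives $K/2\le K_0\le K$. We use $k$ groups of $q$ features and set all remaining features to zero. Let $B\in\{0,1\}^{k\times kq}$ sum the coordinates within each group. For a large number $M$, put
\[
A=\begin{pmatrix}G\\ MB\end{pmatrix},\qquad X=UA,\qquad U=(U_1\ \ U_2)\in\R^{n\times(d+k)}.
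\]
For the Gaussian design, $U$ has i.i.d.\ standard Gaussian entries. For the fixed design, $U$ is deterministic with $U^\top U=nI$. In both cases $\Sigma=A^\top A$.

Draw $a^*$ uniformly and $\eta\sim\mathcal N(0,I_k)$, and let
\[
\bar w=\sum_{i=1}^k\big(\beta+M^{-1/2}\eta_i\big)e_{i,a_i^*},\qquad\beta=\sqrt{\rho/(nk)},
\]
where the $e_{i,j}$ are coordinate vectors and $\rho$ is chosen below. We reveal $(G,U)$ to the estimator, which can only help it.

Let the columns of $Q=Q(U_2)$ be an orthonormal basis for the orthogonal complement of the range of $U_2$. Set $H=\sqrt{\rho/n}\,Q^\top U_1$, and choose $\rho$ so that $\E\frac12\log\det(I+H^\top H)=K_0$. Jensen's inequality gives $K_0\le\frac d2\log(1+\rho)$, so $\rho\ge2$. For the fixed design, $H^\top H=\rho I$ and $H$ is critical.

For the Gaussian design, $Q^\top U_1$ is a standard Gaussian $(n-k)\times d$ matrix. Since $n\ge CK$, we have $H^\top H\succeq(\rho/2)I$ with probability at least $0.9$. In particular $K_0\ge0.45\,d\log(1+\rho/2)$, so $\rho$ is bounded by a universal constant. The gradient of $\frac12\log\det(I+H^\top H)$ with respect to $Q^\top U_1$ has squared Frobenius norm at most $\rho d/(4n)\le1$. By the Gaussian Poincar\'e and Chebyshev inequalities, $H$ is critical with probability at least $0.8$.

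Write $\omega=U_2^+\varepsilon$, where $U_2^+$ is the pseudoinverse. In both designs $\E\|\omega\|^2\le2k/n$. Since $d/k$ is large, Markov's inequality gives
\begin{equation}\label{eq:goodU}
\PP\big(H\text{ is critical and }\|\omega\|^2\le\tau d/(2n)\big)\ge1/2 .
\end{equation}

\emph{Step 2: the estimator $w_{S,k}$ as $M\to\infty$.} Keep all other parameters and random variables fixed, and put $v=H\phi_{a^*}+Q^\top\varepsilon$. Comparison with $\bar w$ gives $\|UA(w_{S,k}-\bar w)\|\le2\|\varepsilon\|$. As $U$ has full column rank, $MB(w_{S,k}-\bar w)$ stays bounded. Hence $Bw_{S,k}\to\beta\mathbf 1$, and for large $M$ the vector $w_{S,k}$ has exactly one nonzero entry in each group.

Parametrize a vector $w$ of this form by its word $a$ and by $b=MB(w-\bar w)$. Uniformly over bounded $b$,
\[
y-Xw=\varepsilon-\sqrt{\rho/n}\,U_1(\phi_a-\phi_{a^*})-U_2b+o(1).
\]
Minimizing the norm of the limit over $b$ leaves $\|v-H\phi_a\|$. The limiting problem therefore has an almost surely unique minimizer, whose word is $\hat a$, and the minimizers for finite $M$ converge to it. Consequently, almost surely,
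\begin{equation}\label{eq:limit}
\|w_{S,k}-\bar w\|_\Sigma^2\longrightarrow\Lambda(a^*),\qquad\Lambda(a):=\|\nu_a\|^2+\|\omega-U_2^+U_1\nu_a\|^2,
\end{equation}
where $\nu_a=\sqrt{\rho/n}\,(\phi_{\hat a}-\phi_a)$.

\emph{Step 3: the data as $M\to\infty$.} Given $U$, observing $y$ is equivalent to observing
\begin{align*}
v_M&:=Q^\top y=Q^\top U_1G\bar w+Q^\top\varepsilon,\\
\eta_M&:=M^{-1/2}(U_2^+y-M\beta\mathbf 1)=\eta+M^{-1/2}(\omega+U_2^+U_1G\bar w).
\end{align*}
Condition on $(a^*,G,U,\omega)$. Then $(v_M,\eta_M)$ is an affine function of the standard Gaussian vector $(Q^\top\varepsilon,\eta)$. Its mean and covariance converge to those of $(v,\eta)$, whose covariance is $I_n$. By dominated convergence, the law of $(a^*,G,U,\omega,v_M,\eta_M)$ converges in total variation to that of $(a^*,G,U,\omega,v,\eta)$.

The decoder $\hat a$ is almost surely locally constant in $v$, so~\eqref{eq:limit} remains true if $\hat a$ is computed from $v_M$. For every $\gamma>0$ it follows that
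\begin{equation}\label{eq:reduction}
\liminf_{M\to\infty}\ \inf_T\ \PP\left(\big|T-\|w_{S,k}-\bar w\|_\Sigma^2\big|\ge\frac\gamma4\right)\ge\inf_{T'}\PP\left(|T'-\Lambda(a^*)|\ge\frac\gamma2\right).
\end{equation}
Here $T$ ranges over randomized functions of $(G,U,y)$, and $T'$ over randomized functions of $\mathcal I=(G,U,\omega,v,\eta)$.

\emph{Step 4: the limiting experiment.} The triple $(a^*,G,Q^\top\varepsilon)$ is independent of $(U,\omega,\eta)$. Given the latter, we are therefore in the setting of Lemma~\ref{lem:code}, and $a^\circ$ is a posterior draw given $\mathcal I$. The pairs $(a^*,\mathcal I)$ and $(a^\circ,\mathcal I)$ have the same law. With $D=\Lambda(a^\circ)-\Lambda(a^*)$, the triangle inequality gives, for every $T'$,
\begin{equation}\label{eq:replica}
\PP\big(|T'-\Lambda(a^*)|\ge\gamma/2\big)\ge\tfrac12\PP(|D|\ge\gamma).
\end{equation}
On the events of~\eqref{eq:goodU} and Lemma~\ref{lem:code}, we have $\Lambda(a^*)=\|\omega\|^2\le\tau d/(2n)$ and $\Lambda(a^\circ)\ge\tau d/n$. With $\gamma=\tau d/(2n)\ge cK/n$, this shows that $\PP(|D|\ge\gamma)\ge c\delta_*$.

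By~\eqref{eq:reduction}, for some finite $M$ the Bayes failure probability, averaged over $G$, is at least $c\delta_*$. Some realization of $G$ has a Bayes failure probability at least as large as this average. That realization determines the required design, and the supremum over $\bar w$ dominates the prior average. Since $F(w)=\frac12(1+\|w-\bar w\|_\Sigma^2)$, the theorem follows. \qed

\subsection{Proof of Proposition~\ref{prop:conditioned}}\label{app:conditioned}

Extend $G$ to $p$ independent Gaussian columns, and take $X=U_1G$, so that $\Sigma=G^\top G$. Set $H=\sqrt{\rho/n}\,U_1$, with $\rho$ and $\beta$ chosen as before. Let $\mathcal W$ consist of the nonnegative vectors that vanish outside the $k$ groups and sum to $\beta$ within each group. Its $k$-sparse points are exactly the vectors $\beta\sum_ie_{i,a_i}$. Draw $\bar w$ uniformly from them. Then $w_{S,k}$ corresponds to $\hat a$, and Step~4 above applies directly with $\Lambda(a)=\|\nu_a\|^2$. The Bayes failure probability, averaged over $G$, is at least $c\delta_*$.

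It remains to show that (a) fails with probability $o(\delta_*)$. There are at most $e^{2K}$ sets $J$ of $2k$ columns. By Gaussian concentration, with probability at least $1-e^{-2K}$ they all satisfy
\[
\|G_J\|\le\sqrt d+\sqrt{2k}+\sqrt{8K}\le C_1\sqrt d .
\]
For $0<\alpha<1/4$, take an $(\alpha/C_1)$-net of size at most $(3C_1/\alpha)^{2k}$ on the unit sphere of each $\R^J$. A given net point $w$ has $\|Gw\|\le2\alpha\sqrt d$ with probability at most $(4\alpha)^d$. Since $d\ge4k$ and $d\ge cK$, the union bound is at most $e^{2K}(48C_1\alpha)^{d/2}\le e^{-2K}$ for a small universal $\alpha$. Outside these events, $\alpha\sqrt d\le\|Gw\|\le C_1\sqrt d$ for every $2k$-sparse unit vector $w$. Hence some $G$ satisfies both (a) and (b). \qed

\subsection{Proof of Theorem~\ref{thm:product}}\label{app:product}

Fix an integer $1\le r\le K^{1/3}$. The condition $\log p\le k^2$ ensures $r\le k$. Keep $q=\lfloor p/k\rfloor$, and put
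\[
k'=\lfloor k/r\rfloor,\qquad K_0'=k'\log q\asymp K/r,\qquad d'=\lfloor K_0'/20\rfloor,\qquad\rho=e^{2K_0'/d'}-1 .
\]
Use the fixed design of Appendix~\ref{app:lower} with the following changes. The matrix $G$ is block diagonal, with $r$ independent Gaussian blocks of size $d'\times k'q$. We append $k-rk'$ groups, each consisting of a single feature whose column in $G$ is zero. There are again $k$ groups, and $rd'+k\le n$. Finally, we set $\beta=\sqrt{\rho/(nk')}$.

Steps~2 and~3 hold as written, with $\phi_a$ now the concatenation of the $r$ code vectors. Since $U^\top U=nI$, we have $U_2^+U_1=0$ and $H^\top H=\rho I$. The limiting experiment, its decoder and its posterior therefore split into $r$ independent copies of the setting of Lemma~\ref{lem:code}, each with critical matrix $\sqrt\rho\,I_{d'}$. The term $\|\omega\|^2$ cancels in $D$, leaving $D=\sum_{j=1}^rD_j$, where
\[
D_j=\frac\rho n\left(\|\phi_{\hat a}-\phi_{a^\circ}\|^2-\|\phi_{\hat a}-\phi_{a^*}\|^2\right)\quad\text{evaluated in copy }j .
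\]
The $D_j$ are independent. They are symmetric because $a^*$ and $a^\circ$ are exchangeable given the data. Take $\gamma=\tau d'/n\ge cK/(rn)$. Since $K/r\ge K^{2/3}$, Lemma~\ref{lem:code} gives
\[
\PP(|D_j|\ge\gamma)\ge c\log K_0'/\sqrt{K_0'}\ge c\sqrt r\,\delta_* .
\]
Lemma~\ref{lem:levy} and independence then give $\PP(|D|\ge\gamma)\ge c\min\{1,r^{3/2}\delta_*\}$. By~\eqref{eq:reduction} and~\eqref{eq:replica}, there is a universal $c_2>0$ such that
\[
\mathcal P(c_2/r)\ge c\min\{1,r^{3/2}\delta_*\}.
\]
For $\epsilon\le c_2$, choose $r=\lfloor\min\{c_2/\epsilon,K^{1/3}\}\rfloor$. The first claim follows because $\mathcal P$ is nonincreasing and $\sqrt K\delta_*\ge1$. Taking $\epsilon=c_2\delta_*^{2/3}$ gives the second. \qed

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Step 1: reduction to a small ball.} Write $\Sigma=A^\top A$, $\theta=A\bar w$ and $\hat\theta=Aw_S$. We may assume $\Sigma\ne0$. We represent the data as $n$ i.i.d.\ draws from a law $P_\theta$.
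\begin{itemize}
\item For a Gaussian design, take $A$ of full row rank. Then $P_\theta$ is the law of $(z,\langle\theta,z\rangle+\varepsilon_1)$ with $z$ standard Gaussian, and the feature vector is $A^\top z$.
\item For a fixed design, take $A=X/\sqrt n$ and $P_\theta=\mathcal N(\theta,I_n)$. The vector $y/\sqrt n$ has the law of the mean of $n$ draws. By sufficiency, auxiliary randomization produces $n$ i.i.d.\ draws with this mean.
\end{itemize}
Fit $\ell_0$-ERM to the first $\lfloor n/2\rfloor$ draws, and let $\tilde\theta$ be its image under $A$. For a fixed design, this is the original problem with noise variance at most $3$. By Lemma~\ref{lem:baseline}, there is a radius $R=C_0\sqrt{K/n}\le1/2$, with $C_0\ge1$ universal, such that each of the events
\begin{equation}\label{eq:pilot}
\|\tilde\theta-\theta\|\le R,\qquad\|w_{S,k}-\bar w\|_\Sigma\le R
\end{equation}
fails with probability at most $2e^{-K}$.

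Condition on the first half, and suppose the first event holds. Recentering the other $n_2=\lceil n/2\rceil$ draws makes them i.i.d.\ from $P_\vartheta$, where $\vartheta=\theta-\tilde\theta$ and $\|\vartheta\|\le R$. We use three properties of this model.
\begin{itemize}
\item[(i)] $\chi^2(P_0\|P_\vartheta)\le2R^2$. Indeed, this divergence equals $(1-2\|\vartheta\|^2)^{-1/2}-1$ for the Gaussian design and $e^{\|\vartheta\|^2}-1$ for the fixed design.
\item[(ii)] For a unit vector $u$, one draw gives an unbiased estimate of $\langle u,\vartheta\rangle$ with sub-exponential norm at most $C$. Use the response times $\langle u,z\rangle$, or the inner product of the draw with $u$, respectively.
\item[(iii)] There is a statistic $V$ with $\PP\big(|V-\|\vartheta\|^2|>C(\sqrt{t/n}+t/n)\big)\le4e^{-t}$ for all $t>0$. Use the mean squared response minus $1$, or the squared norm of the mean draw minus $n/n_2$, respectively, and apply Bernstein's inequality.
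\end{itemize}
Let $u$ be the unit vector in the direction of $\hat\theta-\tilde\theta$, chosen arbitrarily if this difference vanishes. Given the first half, $u$ is a known function of the $n_2$ recentered draws. For an estimate $T$ of $\langle u,\vartheta\rangle$, define
\[
\hat F=\tfrac12\big(1+\|\hat\theta-\tilde\theta\|^2-2\|\hat\theta-\tilde\theta\|\,T+V\big).
\]
Expanding $\|\hat\theta-\theta\|^2$ around $\tilde\theta$ shows that
\begin{equation}\label{eq:decomp}
|\hat F-F(w_S)|\le\big(\|w_S-\bar w\|_\Sigma+R\big)\,|T-\langle u,\vartheta\rangle|+\tfrac12\big|V-\|\vartheta\|^2\big| .
\end{equation}

\emph{Step 2: a bound for every prior.} Let $\vartheta$ have a finitely supported prior $\pi$ on the ball of radius $R$. Let $\bar\vartheta_j$ be its posterior mean after $j$ draws, and set $T_\pi=\langle u,\bar\vartheta_{n_2}\rangle$. We claim that
\begin{equation}\label{eq:bayes}
\PP\big(|T_\pi-\langle u,\vartheta\rangle|>b\big)\le C\delta_*(R/b)^4\qquad\text{for all }b>0 .
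\end{equation}
We may assume $b\le2R\le1$, since the probability is zero otherwise.

For the analysis only, extend the sample by $m$ more draws, and put $e_j=\E\|\vartheta-\bar\vartheta_j\|^2$. An observer with just $n_2$ draws can shuffle in $m$ draws from $P_0$ and apply the rule $\bar\vartheta_{n_2+m}$. Its squared error is at most $4R^2$. Property (i), Lemma~\ref{lem:shuffle} and the optimality of $\bar\vartheta_{n_2}$ therefore give
\begin{equation}\label{eq:increment}
\E\|\bar\vartheta_{n_2+m}-\bar\vartheta_{n_2}\|^2=e_{n_2}-e_{n_2+m}\le4R^3m/\sqrt{n_2}.
\end{equation}

Next, let $Y$ be $\langle u,\vartheta\rangle$ minus the average of the estimates in (ii) over the $m$ new draws. Since $u$ does not depend on those draws, $\E e^{tY}\le e^{Ct^2/m}$ for $|t|\le cm$. By Jensen's inequality, the same bound holds for the conditional mean $\bar Y$ of $Y$ given all $n_2+m$ draws. We have $\langle u,\vartheta-\bar\vartheta_{n_2+m}\rangle=Y-\bar Y$. Chernoff's bound for $Y$ and $\bar Y$, and Markov's inequality applied to~\eqref{eq:increment}, yield
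\[
\PP\big(|T_\pi-\langle u,\vartheta\rangle|>b\big)\le4e^{-c_3mb^2}+\frac{16R^3m}{b^2\sqrt{n_2}}
\]
for a universal $c_3\in(0,1)$. Take $m=\lceil\log K/(c_3b^2)\rceil$. The right side is then at most
\[
\frac4K+C\left(\frac Rb\right)^4\frac{\log K}{R\sqrt{n_2}} .
\]
Since $R\sqrt{n_2}\ge\sqrt{K/2}$ and $b\le2R$, this proves~\eqref{eq:bayes}.

\emph{Step 3: removing the prior.} Let $\Psi:[0,2R]\to[0,\infty)$ be continuous, and let $\alpha>0$. For an estimator $T$ with values in $[-R,R]$, write $\mathcal R(T,\vartheta)=\E_\vartheta\Psi(|T-\langle u,\vartheta\rangle|)$. We construct a randomized $T$ with
\begin{equation}\label{eq:minimax}
\sup_{\|\vartheta\|\le R}\mathcal R(T,\vartheta)\le\sup_\pi\E_{\vartheta\sim\pi}\mathcal R(T_\pi,\vartheta)+\alpha .
\end{equation}
Pinsker's inequality gives $\mathrm{TV}(P_\vartheta^{\otimes n_2},P_{\vartheta'}^{\otimes n_2})\le\sqrt{n_2}\,\|\vartheta-\vartheta'\|/2$. Hence $\mathcal R(T,\cdot)$ is uniformly continuous, with a modulus independent of $T$ and $u$. It thus suffices to prove~\eqref{eq:minimax}, with $\alpha/2$, on a sufficiently fine finite net.

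On this net, define priors recursively by
\[
\pi_j(\vartheta)\propto\exp\Big(J^{-1/2}\sum_{i<j}\mathcal R(T_{\pi_i},\vartheta)\Big),\qquad j=1,\dots,J .
\]
The regret bound for multiplicative weights~\cite{FS99} states that
\[
\max_\vartheta\frac1J\sum_j\mathcal R(T_{\pi_j},\vartheta)\le\frac1J\sum_j\E_{\vartheta\sim\pi_j}\mathcal R(T_{\pi_j},\vartheta)+\mathcal O(J^{-1/2}),
\]
where the implied constant depends only on $\max\Psi$ and the size of the net. For large $J$, taking $T=T_{\pi_j}$ with $j$ uniform proves~\eqref{eq:minimax}. This explicit construction is also measurable in the first half of the sample.

\emph{Step 4: conclusion.} Let $b=CR(\delta_*/\delta)^{1/4}$. Take $\Psi$ equal to $0$ below $b$, equal to $1$ above $2b$, and linear in between. By~\eqref{eq:bayes} and~\eqref{eq:minimax} with $\alpha=\delta/6$, we have $|T-\langle u,\vartheta\rangle|\le2b$ except with probability $\delta/3$. By (iii), $|V-\|\vartheta\|^2|\le C\sqrt{\log(1/\delta)/n}$ except with probability $\delta/3$. The first event in~\eqref{eq:pilot} fails with probability at most $2e^{-K}\le\delta/3$. Substituting into~\eqref{eq:decomp} completes the proof. \qed

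\subsection{Proof of Corollary~\ref{cor:sharp}}

Both lower bounds follow from Theorem~\ref{thm:lower}, using Markov's inequality for (b).

For the upper bound in (a), apply Theorem~\ref{thm:upper} to $w_{S,k}$ with $\delta=C\epsilon^{-4}\delta_*$. If this exceeds $1/2$, the claim is trivial after doubling $C$. Otherwise, on the second event in~\eqref{eq:pilot}, the first error term is at most $\epsilon K/(3n)$. The second is at most $C\sqrt{\log n/n}\le\epsilon K/(3n)$. The total failure probability is at most $\delta+2e^{-K}\le2\delta$.

For (b), use $\Psi(t)=t^s$ and $\alpha=R^s\delta_*$ in~\eqref{eq:minimax}. Since $s>4$, integrating~\eqref{eq:bayes} gives
\[
\sup_{\|\vartheta\|\le R}\E_\vartheta|T-\langle u,\vartheta\rangle|^s\le C\delta_*R^4\int_0^{2R}s\,b^{s-5}\,db+\alpha\le C_sR^s\delta_* .
\]
Clip $\hat F$ to $[\frac12,\frac12(1+R^2)]$. When both events in~\eqref{eq:pilot} hold, clipping does not increase the error. By~\eqref{eq:decomp} and (iii), this case contributes at most $C_s(R^{2s}\delta_*+n^{-s/2})$ to the $s$-th moment.

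The complementary event has probability at most $4e^{-K}$, and on it the error is at most $R^2+\|w_{S,k}-\bar w\|_\Sigma^2$. For $K\ge16s$, Lemma~\ref{lem:baseline} gives $\E\|w_{S,k}-\bar w\|_\Sigma^{4s}\le C_sR^{4s}$. By Cauchy--Schwarz, this event contributes at most $C_sR^{2s}e^{-K/2}\le C_sR^{2s}\delta_*$. Taking $s$-th roots proves (b). \qed

\section{Proofs of Auxiliary Lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:baseline}}
For each of the at most $e^{2K}$ index sets $J$ of size $\min\{2k,p\}$, let $\Pi_J$ be the projection onto the range of $X_J$. Put $\Gamma=\max_J\|\Pi_J\varepsilon\|$. Gaussian concentration, conditionally on $X$, gives $\Gamma\le\sqrt{2k}+t\sqrt{6K}$ except with probability $e^{2K-3t^2K}\le(et)^{-K}$. With $\nu=w_{S,k}-\bar w$,
\[
0\le F_S(\bar w)-F_S(w_{S,k})=\frac{2\langle\varepsilon,X\nu\rangle-\|X\nu\|^2}{2n}\le\frac{2\Gamma\|X\nu\|-\|X\nu\|^2}{2n}\le\frac{\Gamma^2}{2n}.
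\]
In particular $\|X\nu\|\le2\Gamma$, which completes the proof for a fixed design.

For a Gaussian design, we use the following consequence of~\cite[Proposition~A.3]{HMT11}. If $n\ge4k$ and $2e\alpha\le1$, the smallest singular value of a standard Gaussian matrix with $n$ rows and at most $2k$ columns is below $\alpha\sqrt n$ with probability at most $(2e\alpha)^{n/2}$. Apply this to each whitened $X_J$ with $\alpha=1/(2e^2t)$. We obtain $\|X\nu\|\ge\alpha\sqrt n\,\|\nu\|_\Sigma$ except with probability $e^{2K}(et)^{-n/2}\le(et)^{-K}$. \qed

\subsection{Proof of Lemma~\ref{lem:levy}}
Consider the event that $j$ is the first index with $|D_j|\ge\gamma$. Changing the sign of $D_j$ preserves this event and the joint law, and it changes the sum by at least $2\gamma$. At least one of the two sums thus has absolute value at least $\gamma$. Summing over $j$ proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:shuffle}}
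Let $\bar P$ be the shuffled law, and let $I,I'$ be independent uniform $m$-subsets of $[n+m]$. The density of $\bar P$ relative to $P^{\otimes(n+m)}$ at $(\xi_i)$ is $\E_I\prod_{i\in I}(dP_0/dP)(\xi_i)$. Any given $j$ indices all belong to $I'$ with probability at most $(m/n)^j$. Hence
\[
1+\chi^2\big(\bar P\,\|\,P^{\otimes(n+m)}\big)\le\E(1+2R^2)^{|I\cap I'|}\le\sum_{j=0}^m\binom mj\left(\frac{2R^2m}n\right)^j\le e^{2R^2m^2/n}.
\]
The claim follows from $\mathrm{KL}\le\log(1+\chi^2)$ and Pinsker's inequality. \qed

\end{document}
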